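\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\newcommand{\Sch}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\tr}{^{\top}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\bf Hidden Mediators Reveal Hidden Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal methods handle a hidden mediator or a hidden confounder through proxies that obey known exclusion restrictions. We study a treatment that acts through parallel mediators when the mediators and the confounders are all hidden, the confounders affect the treatment, the mediators and the outcome, and no measured variable is known to be a valid proxy. The hidden variables may be discrete or continuous. Their number, their dimensions, their graph and the noisy mechanism that generates the measurements are unknown. Under two completeness conditions, we prove the following. (i) If every confounder has two non-adjacent neighbors among the hidden variables, for instance because it affects two mediators, then the joint law of treatment, confounders and outcome is identified up to a relabeling of the confounders. Total effects are therefore point identified. (ii) This graphical condition is sharp: every model that violates it is observationally equivalent to one that satisfies it and has different effects. (iii) Natural direct and indirect effects are identified up to the names of the mediators, and one binary proxy suffices to name a mediator. For discrete hidden variables, we estimate the dose-response function at the rate of an ordinary regression on the treatment.\\

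\noindent\textbf{Keywords:} Hidden Mediators; Unmeasured Confounding; Proximal Causal Inference; Mediation Analysis; Measurement Error; Completeness.
\end{abstract}

\section{Introduction}

Mediation analysis and the front-door criterion \citep{pearl2009} require a mediator that is both measured and unconfounded. \citet{ghassami} removed the first requirement: two proxies can stand in for a hidden mediator, provided that the mediator is unconfounded. \citet{dukes} removed the second: two proxies can stand in for a hidden confounder, provided that the mediator is measured. Both build on proximal causal inference \citep{miao}, and both need the analyst to know which measurements are conditionally independent of which. In practice the two requirements tend to fail together, and such knowledge is hard to come by.

In this paper we show that the two problems can be solved at once, without designated proxies, because hidden mediators carry information about hidden confounders. Two parallel mediators are independent given the treatment and the confounder. This holds at every treatment level, and it forces quadratic identities on the observed conditional laws of the outcome. We prove that these identities determine the confounder, even when they are seen only through an unknown noisy mechanism.

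The smallest case shows the idea. Let a confounder $C$ and mediators $M_1,M_2$ be binary and hidden, and suppose we observe only a dose $A$ and a real outcome $Y$. The law of $Y$ given $A=a$ is a mixture of eight unknown laws. Its weights form two $2\times2$ tables, one for each value of $C$, and both tables have determinant zero. So as $a$ varies, the conditional law traces a curve that lies on a pencil of quadrics in an eight-dimensional space. Exactly two members of the pencil are singular, and their kernels split the space into two four-dimensional parts. The components of $P(Y\in\cdot\mid A=a)$ in these parts are $P(Y\in\cdot,C=c\mid A=a)$, $c=0,1$. One can now adjust for $C$ as if it had been measured.

Our results are as follows. (i) We prove this conclusion for discrete or continuous hidden variables, for any number of mediators, and for every pattern of confounding that meets a simple graphical condition (Theorem \ref{thm:main}). (ii) We prove that the condition cannot be weakened (Theorem \ref{thm:sharp}). (iii) We identify natural direct and indirect effects from a single proxy, which may be binary and arbitrarily weak (Corollary \ref{cor:proxy}). The price is a pair of completeness conditions: the treatment must vary enough, and the measurements must jointly be sensitive to all hidden variables. We verify both in several families of models, and then give a cross-fitted estimator for the discrete case (Theorem \ref{thm:est}).

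\section{Causal Model with Hidden Mediators and Confounders}

\subsection{Notations and Basic Assumptions}

We observe a treatment $A$, whose support $\mathcal A$ is a separable metric space, and a response $O$. The response consists of the outcome $Y$ and, possibly, further measurements. Observed covariates are conditioned on and suppressed. The hidden variables $H=(C,M)$ are confounders $C=(C_1,\dots,C_K)$, $K\ge0$, and mediators $M=(M_1,\dots,M_J)$, $J\ge1$. The joint law of $(C,A)$ is not restricted by the causal model, and
\begin{equation}\label{eq:sem}
M_j^{(a)}=g_j(a,C_{\pa(j)},\epsilon_j),\qquad
O^{(a_1,\dots,a_J)}=g_O\big(C,M_1^{(a_1)},\dots,M_J^{(a_J)},\epsilon_O\big).
\end{equation}
Here $\pa(j)\subseteq\{1,\dots,K\}$, and $\epsilon_1,\dots,\epsilon_J,\epsilon_O$ and $(C,A)$ are mutually independent. We write $O^{(a)}=O^{(a,\dots,a)}$, and the factual variables are $M_j=M_j^{(A)}$ and $O=O^{(A)}$. No independence is assumed among the coordinates of $O$, and each of them may depend on every hidden variable.

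The parameters of interest are
\[
\theta^a=E\big(Y^{(a)}\big),\qquad \theta_{\mathit{MED}}^{a',a}=E\big(Y^{(a,a',\dots,a')}\big),
\]
whenever these means exist. The natural indirect effect through $M_1$ is $\theta^{a'}-\theta_{\mathit{MED}}^{a',a}$. The natural direct effect, which is carried by the other mediators, is $\theta_{\mathit{MED}}^{a',a}-\theta^a$.

By a \emph{state space} we mean a finite disjoint union of Euclidean spaces with Lebesgue measure. Dimension zero is allowed, so finite sets with counting measure are included. Each hidden variable ranges over a state space with at least two points. Let $\cC$ and $\cH$ be the state spaces of $C$ and $H$. Let $\Sch(\cH)$ be the Schwartz space of smooth, rapidly decreasing functions, and $\Sch'(\cH)$ the space of its continuous linear functionals. If $\cH$ has $d$ points, both are simply $\mathbb R^d$. By \eqref{eq:sem}, the density of $H$ given $A=a$ has the form
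\[
p_a(c,m)=p(c\mid a)\prod_{j=1}^Jp_j(m_j\mid c_{\pa(j)},a),
\]
where $p_j$ is the conditional density of $M_j^{(a)}$.

\begin{assumption}[Positivity and regularity]\label{as:reg}
For every $a\in\mathcal A$, $p_a$ is positive and belongs to $\Sch(\cH)$. The map $a\mapsto p_a$ is continuous in $L_1$.
\end{assumption}

\subsection{The Graph of the Hidden Variables}

Call $C$ \emph{block} $0$, and $(C_{\pa(j)},M_j)$ \emph{block} $j$. Two hidden variables are \emph{adjacent} if they share a block. Thus the confounders are adjacent to each other, and a mediator is adjacent to its parents.

\begin{assumption}[Graphical condition]\label{as:graph}
Every confounder has two neighbors that are not adjacent.
\end{assumption}

Equivalently, every confounder either affects two mediators, or affects a mediator that some other confounder does not affect. The condition holds for $M_1\leftarrow C\rightarrow M_2$. It also holds when $C_1$ affects only $M_1$ and $C_2$ affects only $M_2$. It fails when there is just one mediator and at least one confounder.

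\section{Identification without Designated Proxies}

\subsection{Identification of the Confounders and the Effects}

A \emph{factored function} is a product $f_0f_1\cdots f_J$, where $f_j$ is a smooth, compactly supported function of block $j$. Factored functions satisfy the quadratic identities that express conditional independence. Our first completeness condition says that the densities $p_a$ satisfy no others.

\begin{assumption}[Treatment completeness]\label{as:treat}
If $\varphi_1,\dots,\varphi_4\in\Sch'(\cH)$ and the identity
\begin{equation}\label{eq:quad}
\varphi_1(p)\,\varphi_2(p)=\varphi_3(p)\,\varphi_4(p)
\end{equation}
holds at $p=p_a$ for all $a\in\mathcal A$, then it holds at every factored function $p$.
\end{assumption}

The case $\varphi_1=\varphi_2$, $\varphi_3=0$ is completeness of $A$ for $H$ in the usual sense \citep{newey}, with test functions taken from $\Sch'$. Assumption \ref{as:treat} is its second-order version, akin to completeness of order statistics \citep{mattner}. Informally, the treatment must move the mechanisms of the different blocks in unrelated ways. We say that the assumption holds in \emph{strong form} if it holds for identities with any finite number of products.

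For a function $p$ on $\cH$, let $Tp=\int P(O\in\cdot\mid H=h)\,p(h)\,dh$.

\begin{assumption}[Outcome completeness]\label{as:out}
$T$ is injective on $L_1(\cH)$. If $\cH$ is infinite, then $O$ ranges over a state space $\mathcal O$, and $T$ maps $\Sch(\cH)$ continuously onto a closed subspace of $\Sch(\mathcal O)$.
\end{assumption}

For finite $\cH$, this says that the laws $P(O\in\cdot\mid H=h)$ are linearly independent. For continuous $H$, it also requires the inverse problem to be only mildly ill-posed. The operator $T$ is unknown.

\begin{theorem}\label{thm:main}
Suppose two models satisfy Assumptions \ref{as:reg}--\ref{as:out} and give the same law of $(A,O)$. They may have different numbers of variables, state spaces and graphs. Mark the second model with tildes. Then $\tilde J=J$, and there is a diffeomorphism $\gamma:\tilde\cC\to\cC$ with the following properties.
\begin{enumerate}
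\item[(i)] $(A,C,O)$ and $(A,\gamma(\tilde C),\tilde O)$ have the same law.
\item[(ii)] For every $a$, $O^{(a)}$ and $\tilde O^{(a)}$ have the same law. In particular, $\theta^a$ is identified.
\item[(iii)] There is a permutation $\pi$ of $\{1,\dots,J\}$, depending only on the connected component of $\tilde\cC$ that contains $\tilde C$, such that for all $a_0,\dots,a_J\in\mathcal A$, conditionally on $A=a_0$,
\[
\big(C,\ O^{(a_1,\dots,a_J)}\big)\overset d=\big(\gamma(\tilde C),\ \tilde O^{(a_{\pi(1)},\dots,a_{\pi(J)})}\big).
\]
\end{enumerate}
\end{theorem}

The proof does not recover $T$ or the laws of the mediators. It determines the latter only up to linear maps, which need not be changes of variables, and these maps cancel from every counterfactual law.

The permutation in part (iii) is unavoidable, since nothing so far says which hidden mediator is called $M_1$. Very little information is needed to say it.

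\begin{corollary}\label{cor:proxy}
In addition to Assumptions \ref{as:reg}--\ref{as:out}, suppose that a given bounded function $W$ of $O$ satisfies $E(W\mid H)=w(C,M_1)$, and that on no connected component of $\cC$ is $w$ almost everywhere a function of $c$ alone. Then $\theta_{\mathit{MED}}^{a',a}$, and hence the natural direct and indirect effects, are identified.
\end{corollary}

The proxy $W$ may be binary while $M_1$ is multivariate and continuous. It may be affected by the hidden confounders, and its error may be dependent on the outcome.

\subsection{Sharpness of the Graphical Condition}

\begin{theorem}\label{thm:sharp}
Suppose a model satisfies Assumptions \ref{as:reg}, \ref{as:treat} and \ref{as:out}, but not Assumption \ref{as:graph}.
\begin{enumerate}
\item[(i)] Some model satisfying Assumptions \ref{as:reg}--\ref{as:out} has the same law of $(A,O)$ and, for some $a$, a different law of $O^{(a)}$.
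\item[(ii)] Suppose that a confounder $C_k$ violating Assumption \ref{as:graph} has a child $M_j$, and that both range over $\mathbb R$. Then a continuum of models with the same graph satisfy Assumptions \ref{as:reg}, \ref{as:treat} and \ref{as:out}, have the same law of $(A,O)$, and have pairwise different families of laws of $O^{(a)}$, $a\in\mathcal A$.
\end{enumerate}
\end{theorem}

Thus, given the other assumptions, not a single model can be added to the class in Theorem \ref{thm:main} without losing identification. Part (ii) shows, in particular, that one confounded mediator is not enough even if the graph is known.

\subsection{Models Satisfying the Completeness Conditions}

Some such conditions are necessary, because setting $M_1=A$ reproduces any observed law without confounding. As in proximal inference, they cannot be verified from the data. They concern separate parts of the model, so the cases of the next two results can be combined whenever the state spaces match.

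\begin{proposition}\label{prop:treat}
For any graph, Assumption \ref{as:treat} holds in each of the following cases. In cases (ii)--(iv) it holds in strong form.
\begin{enumerate}
\item[(i)] $\cH$ has $d$ points, $A$ is categorical with at least $4d$ levels, and the conditional probabilities $p(c\mid a)$ and $p_j(m_j\mid c_{\pa(j)},a)$ lie outside a Lebesgue null set. With at least $d(d+1)/2$ levels, the strong form holds outside a null set.
\item[(ii)] $\cH$ is finite, $\mathcal A$ is an interval, and $p_a\propto p^*\exp\{a\sum_{j=0}^J\beta_j\}$. Here $p^*$ is a positive factored function, $\beta_j$ is a function of block $j$, and the values of all the $\beta_j$ are linearly independent over $\mathbb Q$.
\item[(iii)] Given $A=a$, $C$ is Gaussian and each $M_j$ follows a Gaussian linear regression on $C_{\pa(j)}$. As $a$ varies, the vector of all means, coefficients and covariances ranges over a set whose closure has nonempty interior.
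\item[(iv)] $\mathcal A=[0,1]$ and $p_a\propto p_a^*\exp\{\sum_{j=0}^Jb_j(a)\}$. Here $p^*_a$ is any family that satisfies Assumption \ref{as:reg} and is continuous in $\Sch(\cH)$, $b_j$ is a continuous path in the Schwartz space of block $j$, and $b=(b_0,\dots,b_J)$ lies outside a meagre set for the topology of uniform convergence.
\end{enumerate}
\end{proposition}

The count $4d$ in (i) is optimal up to the constant, since even first-order completeness needs $d$ levels. Case (ii) covers logistic dose-response models for the mediators. Case (iv) shows that a scalar dose is generically enough for continuous hidden variables of any dimension; compare \citet{andrews} on generic first-order completeness.

\begin{proposition}\label{prop:out}
Assumption \ref{as:out} holds in each of the following cases, with $\epsilon$ independent of $H$.
\begin{enumerate}
\item[(i)] $\cH$ is finite and $O=Y=\tau(H)+\epsilon$, where $\tau$ is real and injective and $\epsilon$ has any law.
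\item[(ii)] $\cH=\mathbb R^q$ and $O=\Phi(H)+\epsilon$, where $\Phi$ is a diffeomorphism of $\mathbb R^q$, $\epsilon$ has characteristic function $\kappa$, and $\Phi,\Phi^{-1},\kappa,1/\kappa$ are smooth with derivatives of all orders of at most polynomial growth.
\end{enumerate}
\end{proposition}

Case (ii) allows unknown gamma or correlated Laplace noise. For example, with three real hidden variables, $O$ may consist of the outcome and one error-prone measurement of each mediator, all three contaminated by $C$. Gaussian noise added to a continuous $H$ is not covered.

\section{Estimation}

In this section $\cH$ has $d$ points, and the graph and the numbers of states are known. Choose features $u(O)\in\mathbb R^d$ with finite variance and $u_1=1$, $u_2=Y$, such that the matrix $\Lambda$ with columns $E(u(O)\mid H=h)$ is invertible. Assumption \ref{as:out} permits this if $Y$ has finite variance and $E(Y\mid H)$ is not constant. Put
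\[
v(a)=E(u(O)\mid A=a)=\Lambda p_a,\qquad \bar v=E(u(O)),\qquad B_0=\Lambda^{-1}.
\]
Let $E_c$ be the coordinate projection onto the hidden states with $C=c$. Since $B_0^{-1}E_cB_0v(a)=E(u(O)I(C=c)\mid A=a)$, adjustment for $C$ gives $\theta^a=\Psi(B_0,\bar v,v(a))$, where
\[
\Psi(B,\bar v,v)=\sum_c(B^{-1}E_cB\bar v)_1\,\frac{(B^{-1}E_cBv)_2}{(B^{-1}E_cBv)_1}.
\]

The matrix $B_0$ is not identified, but any matrix that yields the right quadratic identities will do. Let $\cQ$ be the known space of symmetric matrices $Q$ with $p\tr Qp=0$ for all factored $p$. Choose finitely many bounded functions $w_r$ such that the matrices $\Sigma_r=E(w_r(A)v(A)v(A)\tr)$ span the same space as $\{v(a)v(a)\tr:a\in\mathcal A\}$. Such functions exist because $v$ is continuous. We estimate $\Sigma_r$ through its influence function:
\[
\hat\Sigma_r=E_n\Big(w_r(A)\big\{\hat v(A)u(O)\tr+u(O)\hat v(A)\tr-\hat v(A)\hat v(A)\tr\big\}\Big).
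\]
Here $E_n$ is the average over $n$ independent observations, and $\hat v$ is a regression estimator, cross-fitted over a fixed number of equal folds \citep{chernozhukov}. Let $\Pi_B$ be the orthogonal projection onto $B\tr\cQ B$ in the Frobenius norm. Let $\mathcal B$ be a compact neighborhood of $B_0$ among the invertible matrices with $\mathbf 1\tr B=(1,0,\dots,0)$. Define
\[
\hat B\in\arg\min_{B\in\mathcal B}\sum_r\|\Pi_B\hat\Sigma_r\|^2,\qquad
\hat\theta^a=\Psi\big(\hat B,E_n(u(O)),\hat v_a\big),
\]
where $\hat v_a$ is any consistent estimator of $v(a)$.

\begin{theorem}\label{thm:est}
Suppose Assumptions \ref{as:reg}--\ref{as:out} hold, with Assumption \ref{as:treat} in strong form. Suppose $\hat v$ is uniformly bounded and $\|\hat v-v\|_{L_2(A)}=o_p(n^{-1/4})$ in every fold. Then there are a vector $\ell$ and a function $\xi$ with mean zero and finite variance such that
\[
\hat\theta^a-\theta^a=E_n(\xi(A,O))+\ell\tr\{\hat v_a-v(a)\}+o_p\big(n^{-1/2}+\|\hat v_a-v(a)\|\big).
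\]
In particular, if $A$ is categorical and $\hat v_a$ is the sample mean of $u(O)$ at $A=a$, then $\sqrt n(\hat\theta^a-\theta^a)$ is asymptotically normal with mean zero.
\end{theorem}

Recovering the hidden structure therefore adds only $O_p(n^{-1/2})$ to the error of regressing $u(O)$ on $A$. The result is pointwise in the model. We do not treat estimation with continuous hidden variables.

\section{Generalization to Binary Treatments and Front-Door Models}

A binary treatment $D$ cannot satisfy Assumption \ref{as:treat} by itself. It can be combined with a pre-treatment variable $Z$, such as a study site, by setting $A=(D,Z)$. Under \eqref{eq:sem}, $Z$ may be associated with the confounders and may affect the mediators, but it may not affect $O$ directly. If $(d,Z)\in\mathcal A$ almost surely, Theorem \ref{thm:main}(iii) with $a_0=(D,Z)$ and $a_1=\dots=a_J=(d,Z)$ identifies the mean outcome under $D=d$.

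The front-door and generalized mediation models of \citet{ghassami} contain a confounder $U$ that affects no mediator, which Assumption \ref{as:graph} excludes. The proof of Theorem \ref{thm:sharp}(i) shows that regarding all such confounders as one extra mediator $M_{J+1}$ gives a model that satisfies Assumption \ref{as:graph}. Given $A=a_0$, the counterfactual laws of the original model are those of the new one with $a_{J+1}=a_0$. So among models that contain such a $U$ and satisfy Assumptions \ref{as:reg}, \ref{as:treat} and \ref{as:out}, Theorem \ref{thm:main}(iii) leaves finitely many values of $\theta^a$. The only ambiguity is which of the $J+1$ variables is $U$. A proxy of $U$ as in Corollary \ref{cor:proxy}, for instance one binary negative control outcome, removes it.

\section{Comparison with Earlier Work}

\citet{ghassami} use two proxies of a hidden, unconfounded mediator. \citet{dukes}, \citet{shpitser} and \citet{guo1} use an observed mediator and proxies of the hidden confounder. Full-law methods \citep{hu,kuroki,guo2} recover hidden variables from conditionally independent measurements. Theorem \ref{thm:main} needs no observed mediator and no conditional independence among the coordinates of $O$. The assumptions are not nested. We ask more of the treatment, whereas \citet{ghassami} leave the direct effect and the treatment-outcome confounder unrestricted.

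The idea that parallel mediators carry information about a shared confounder appears in \citet{yuan}, following the work of \citet{wang} on multiple causes. There the mediators are observed, and a surrogate confounder is assumed to be consistently recoverable from the treatment and the mediators. Theorem \ref{thm:main} assumes neither. \citet{janzing} detect a hidden variable with few states from the linear geometry of the laws $P(Y\in\cdot\mid A=a)$, but that geometry does not say whether the variable mediates or confounds.

Mathematically, the closest work is in representation learning. Using an auxiliary variable that shifts conditionally independent latent variables goes back to nonlinear independent component analysis \citep{hyvarinen,khemakhem}, which \citet{jiang} applied to indirectly observed mediators. \citet{zhang} recover a latent Markov network, and its variables up to mixing with certain neighbors, when $O$ is a noiseless diffeomorphic image of a continuous $H$. In that setting their result already recovers $C$ in the graph $M_1-C-M_2$, and it needs less variation than Assumption \ref{as:treat}. Their argument differentiates a change-of-variables formula, which is not available for an unknown noisy mechanism. \citet{khemakhem} allow additive noise of known law, and \citet{zheng} allow general noise given three conditionally independent groups of measurements.

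Our proof uses two classical ideas: conditional independence is the vanishing of $2\times2$ minors \citep{geiger}, and linear bijections that preserve product tensors are tensor products up to a permutation \citep{marcus,westwick}. The new step is Lemma \ref{lem:rigid}. It shows that a linear isomorphism which preserves these quadratic identities must act on the confounders by a change of variables.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Linear Maps that Preserve Conditional Independence}

For $\varphi\in\Sch'(\cH)$, put $\hat\varphi(f_0,\dots,f_J)=\varphi(f_0\cdots f_J)$. This is a multilinear form with one argument per block. The factored functions span a dense subspace of $\Sch(\cH)$, so $\hat\varphi=0$ only if $\varphi=0$. Identity \eqref{eq:quad} holds at all factored functions exactly when $\hat\varphi_1\hat\varphi_2=\hat\varphi_3\hat\varphi_4$.

A nonzero multilinear form in some of the blocks is \emph{prime} if it is not a product of multilinear forms in two disjoint nonempty sets of blocks. Every nonzero $\hat\varphi$ is a product of primes whose sets of blocks partition $\{0,\dots,J\}$. We identify proportional primes. Products of primes factor uniquely. Indeed, primality and non-proportionality are witnessed by finitely many nonzero values and $2\times2$ minors, so finitely many primes keep these properties on suitable finite-dimensional subspaces. There they are irreducible polynomials, because the factors of a multihomogeneous polynomial are multihomogeneous.

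For nonzero $\varphi$ and $\psi$, let $D(\varphi,\psi)$ be the set of blocks of those primes of $\hat\varphi$ that are not primes of $\hat\psi$. It is empty only if $\varphi$ and $\psi$ are proportional.

We say that $\varphi$ \emph{pins} $C_k$ at $c_k$ if $\chi\varphi=\chi(c_k)\varphi$ for every smooth, compactly supported function $\chi$ of $C_k$. If $\varphi$ pins some confounders at a value $s$, then $\varphi=\delta_s\otimes\varphi^\circ$ for a functional $\varphi^\circ$ of the other variables. This is the standard consequence of Hadamard's lemma: a smooth function vanishing at $s$ is locally a sum of multiples of the coordinates centered at $s$, and $\varphi$ annihilates these. In particular, if $\varphi$ pins all of $C$ at $c$, then $f_0\mapsto f_0(c)$ is a prime of $\hat\varphi$.

\begin{lemma}\label{lem:pin}
Let $\varphi,\psi,\psi_1,\psi_2\in\Sch'(\cH)$ be nonzero.
\begin{enumerate}
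\item[(a)] If $C_k$ occurs in blocks of two different primes of $\hat\varphi$, then $\varphi$ pins $C_k$.
\item[(b)] If $\varphi$ pins $C_k$ at $c_k$, and $\hat\psi$ shares with $\hat\varphi$ a prime in which $C_k$ occurs, then $\psi$ pins $C_k$ at $c_k$.
\item[(c)] $D(\varphi,\psi_1)\cap D(\varphi,\psi_2)=\emptyset$ if and only if $\hat\varphi\hat\omega=\hat\psi_1\hat\psi_2$ for some $\omega\in\Sch'(\cH)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a form $P$ in which $C_k$ occurs, let $P^\chi$ be the form obtained by multiplying one argument that involves $C_k$ by $\chi$.

(a) Write $\hat\varphi=PQ$, with $C_k$ occurring in both factors. Then $P^\chi Q=\widehat{\chi\varphi}=PQ^\chi$. The factors have disjoint arguments, so $P^\chi=e(\chi)P$ for a scalar $e(\chi)$, and $\chi\varphi=e(\chi)\varphi$. If $(c,m)$ is in the support of $\varphi$, this forces $e(\chi)=\chi(c_k)$.

(b) The shared prime satisfies $P^\chi=\chi(c_k)P$, so $\widehat{\chi\psi}=\chi(c_k)\hat\psi$.

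(c) If $\omega$ exists, every prime of $\hat\varphi$ is a prime of $\hat\psi_1$ or of $\hat\psi_2$, so the two sets are disjoint. Conversely, suppose they are disjoint. If one is empty, $\omega$ can be taken proportional to $\psi_1$ or $\psi_2$. Otherwise, with $I=D(\varphi,\psi_1)$,
\[
\hat\varphi=PQ,\qquad\hat\psi_1=P_1Q,\qquad\hat\psi_2=PQ_2,
\]
where $P,P_1$ involve the blocks in $I$, and $Q,Q_2$ the other blocks. The variables that occur on both sides are confounders. By (a) and (b), all three functionals pin them at a common value $s$. Let $F$ and $G$ be the restrictions to $s$ of $\prod_{j\in I}f_j$ and $\prod_{j\notin I}f_j$; they are functions of disjoint sets of variables. Choose $f^*$ with $P(f^*)=Q(f^*)=1$, and put $\alpha=\psi_1^\circ(\cdot\otimes G^*)$ and $\beta=\psi_2^\circ(F^*\otimes\cdot)$. These are continuous functionals with $P_1(f)=\alpha(F)$ and $Q_2(f)=\beta(G)$. So $\omega=\delta_s\otimes\alpha\otimes\beta$ has $\hat\omega=P_1Q_2$, as required.
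\end{proof}

\begin{lemma}\label{lem:rigid}
Consider two sets of hidden variables whose graphs satisfy Assumption \ref{as:graph}. Let $R:\Sch(\cH)\to\Sch(\tilde\cH)$ be a linear homeomorphism that preserves integrals. Suppose that any four functionals in $\Sch'(\tilde\cH)$ satisfy \eqref{eq:quad} at all factored functions on $\tilde\cH$ if and only if their compositions with $R$ do so on $\cH$.

Then $\tilde J=J$, and there is a diffeomorphism $\gamma:\tilde\cC\to\cC$ such that
\begin{equation}\label{eq:local}
R(\chi p)=(\chi\circ\gamma)\,Rp\qquad\text{for all }\chi\in C_c^\infty(\cC),\ p\in\Sch(\cH).
\end{equation}
Moreover, for each $\tilde c$ there are a permutation $\pi$, locally constant in $\tilde c$, and integral-preserving linear maps $R_1,\dots,R_J$, such that whenever $p(\gamma(\tilde c),m)=\prod_ju_j(m_j)$ with Schwartz functions $u_j$,
\begin{equation}\label{eq:tensor}
Rp(\tilde c,\tilde m)=|\det\nabla\gamma(\tilde c)|\prod_i(R_iu_{\pi(i)})(\tilde m_i).
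\end{equation}
The determinant is read as $1$ in dimension zero.
\end{lemma}

\begin{proof}
The hypotheses are symmetric in the two models, so each step also applies to $R^{-1}$.

\emph{Step 1: counting the mediators.} Fix $\tilde h=(\tilde c,\tilde m)$, and let $\varphi(p)=Rp(\tilde h)$. For each hidden variable $V$ of the second model, change the value of $V$ in $\tilde h$ to any other value. Call the result $\tilde h_V$, and put $\psi_V(p)=Rp(\tilde h_V)$ and $D_V=D(\varphi,\psi_V)$. Since $R$ is onto, $\varphi$ and $\psi_V$ are linearly independent, so $D_V\ne\emptyset$.

The primes of the evaluation $\delta_{\tilde h}$ are the evaluations of the single blocks. Hence $D(\delta_{\tilde h},\delta_{\tilde h_V})$ is the set of blocks containing $V$. By Lemma \ref{lem:pin}(c) in both models and the hypothesis on $R$, for $V\ne V'$,
\begin{equation}\label{eq:adj}
D_V\cap D_{V'}\neq\emptyset\iff V\text{ and }V'\text{ are adjacent}.
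\end{equation}

Next, $D_V\neq\{0\}$. Suppose otherwise. Every confounder occurs in block $0$ and, by Assumption \ref{as:graph}, in another block. By Lemma \ref{lem:pin}(a,b), $\varphi$ and $\psi_V$ pin $C$ at the same point $c$. They then share the prime $f_0(c)$, a contradiction.

So each $D_V$ contains one of the \emph{mediator blocks} $1,\dots,J$. The sets $D_{\tilde M_i}$ are disjoint by \eqref{eq:adj}, which gives $\tilde J\le J$. By symmetry $\tilde J=J$. Therefore $D_{\tilde M_i}$ contains exactly one mediator block $\pi(i)$, the map $\pi$ is a permutation, and no prime of $\hat\varphi$ involves two mediator blocks.

\emph{Step 2: $\varphi$ and all the $\psi_{\tilde M_i}$ pin $C$ at one point.} Call a confounder \emph{single} if it affects exactly one mediator. There are three cases.

(A) The second model has a single confounder $V$. By Assumption \ref{as:graph}, some confounder $V'$ is not adjacent to the child of $V$. Every mediator is then non-adjacent to $V$ or to $V'$. By \eqref{eq:adj}, $D_V\cap D_{V'}$ is nonempty and disjoint from every $D_{\tilde M_i}$, so it equals $\{0\}$. Hence block $0$ forms a prime of $\hat\varphi$ by itself, and every $\hat\psi_{\tilde M_i}$ shares this prime. Lemma \ref{lem:pin}(a,b) gives the claim. Note that $0\in D_V$.

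(B) The first model has no single confounder. Let $V$ be any variable for which $D_V$ contains just one mediator block, such as $\tilde M_i$. Each $C_k$ occurs in two mediator blocks. These lie in different primes of $\hat\varphi$, and at least one is outside $D_V$. By Lemma \ref{lem:pin}(a,b), $\varphi$ and $\psi_V$ pin $C$ at the same point. This gives the claim. Note that $0\notin D_V$.

(C) The first model has a single confounder and the second has none. After exchanging the models, (A) and (B) both apply. For a single confounder $V$, \eqref{eq:adj} shows that $D_V$ contains just one mediator block. Then (A) gives $0\in D_V$ and (B) gives $0\notin D_V$. So this case cannot occur.

\emph{Step 3: the map $\gamma$.} Changing one mediator at a time shows that the pinned point depends on $\tilde c$ only. Call it $\gamma(\tilde c)$. Then $Rp(\tilde c,\cdot)$ is a linear function of $p(\gamma(\tilde c),\cdot)$, which gives \eqref{eq:local}. Choose $p$ with $Rp>0$. Then \eqref{eq:local} shows that $\chi\circ\gamma$ is smooth for every $\chi\in C_c^\infty(\cC)$, so $\gamma$ is smooth.

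By symmetry, there is a smooth map $\tilde\gamma:\cC\to\tilde\cC$ with $R((\tilde\chi\circ\tilde\gamma)p)=\tilde\chi\,Rp$ for all $\tilde\chi\in C_c^\infty(\tilde\cC)$. Evaluating at $(\tilde c,\tilde m)$ gives $\tilde\chi(\tilde\gamma(\gamma(\tilde c)))=\tilde\chi(\tilde c)$. So $\tilde\gamma\circ\gamma$ is the identity, and likewise $\gamma\circ\tilde\gamma$. Thus $\gamma$ is a diffeomorphism. Integrating \eqref{eq:local}, changing variables and letting $\chi$ vary, we obtain
\begin{equation}\label{eq:mass}
\int Rp(\tilde c,\tilde m)\,d\tilde m=|\det\nabla\gamma(\tilde c)|\int p(\gamma(\tilde c),m)\,dm.
\end{equation}

\emph{Step 4: the mediators.} Fix $\tilde h=(\tilde c,\tilde m^*)$. By Steps 1 and 2, each prime of $\hat\varphi$ involves one block, and $D_{\tilde M_i}=\{\pi(i)\}$. The index $\pi(i)$ does not depend on the new value chosen for $\tilde M_i$, because the other mediators occupy the other $J-1$ blocks.

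Take compactly supported smooth $u_j$ and a factored $p$ with $p(\gamma(\tilde c),m)=\prod_ju_j(m_j)$, and put $y=Rp(\tilde c,\cdot)$. By the previous paragraph, there are nonzero linear forms $\lambda_j$ and $\lambda_{i,x}$ with
\[
y(\tilde m^*)=\prod_j\lambda_j(u_j),\qquad
y(x,\tilde m^*_{-i})=\lambda_{i,x}(u_{\pi(i)})\prod_{j\ne\pi(i)}\lambda_j(u_j).
\]
For a factored function on $\tilde\cH$, the product of its values at two points with the same $\tilde c$ is unchanged when the points exchange one mediator coordinate. By hypothesis the same is true of $y$. Repeated exchanges give
\[
y(\tilde m)\,y(\tilde m^*)^{J-1}=\prod_iy(\tilde m_i,\tilde m^*_{-i}).
\]
Cancelling the nonzero polynomial $y(\tilde m^*)^{J-1}$ yields $y(\tilde m)=\prod_i\lambda_{i,\tilde m_i}(u_{\pi(i)})$.

The map $u\mapsto\lambda_{i,\cdot}(u)$ is obtained from $R$ by fixing the other $u_j$ with $\lambda_j(u_j)=1$. So this map, and the last formula, extend by continuity to Schwartz functions. By \eqref{eq:mass}, $\int\lambda_{i,x}(u)\,dx=k_i\int u$ for constants with $\prod_ik_i=|\det\nabla\gamma(\tilde c)|$. Setting $R_iu=\lambda_{i,\cdot}(u)/k_i$ proves \eqref{eq:tensor}.

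Finally, $\pi(i)=j$ holds exactly when $\hat\psi_{\tilde M_i}/\hat\varphi$ depends on $f_j$. This is witnessed by a nonzero $2\times2$ minor, which is continuous in $\tilde c$. Hence $\pi$ is locally constant.
\end{proof}

\section{Proofs of the Results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\varphi(p_a)=0$ for all $a$, Assumption \ref{as:treat} gives $\hat\varphi^2=0$, so $\varphi=0$. By the Hahn--Banach theorem,
\begin{equation}\label{eq:dense}
\text{the }p_a\text{ span a dense subspace of }\Sch(\cH).
\end{equation}
The same holds in the second model. We have $Tp_a=\tilde T\tilde p_a$ for almost every $a$, and by continuity for every $a\in\mathcal A$.

By \eqref{eq:dense} and injectivity, the span of these laws is finite-dimensional exactly when $\cH$ is finite, and exactly when $\tilde\cH$ is finite. In that case $T$ and $\tilde T$ are both bijections onto the span. Otherwise, by Assumption \ref{as:out} and the open mapping theorem, both are homeomorphisms onto the closure of the span in $\Sch(\mathcal O)$. In either case, $R=\tilde T^{-1}T$ is a linear homeomorphism with $Rp_a=\tilde p_a$. It preserves integrals because $T$ and $\tilde T$ do.

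Multiplying $p_a$ by expanding smooth cutoffs in each variable gives factored functions that converge to $p_a$ in $\Sch(\cH)$. Together with Assumption \ref{as:treat}, this shows that \eqref{eq:quad} holds at all factored functions if and only if it holds at all $p_a$. The same is true in the second model. As $Rp_a=\tilde p_a$, Lemma \ref{lem:rigid} applies.

Fix $\tilde c$ and put $c=\gamma(\tilde c)$. Applying \eqref{eq:tensor} to $p_a$ and taking marginals gives
\[
\tilde p(\tilde c\mid a)=|\det\nabla\gamma(\tilde c)|\,p(c\mid a),\qquad
\tilde p_i(\cdot\mid\tilde c,a)=R_i\,p_{\pi(i)}(\cdot\mid c,a).
\]
Define
\[
q=p(c\mid a_0)\prod_jp_j(m_j\mid c,a_j),\qquad
\tilde q=\tilde p(\tilde c\mid a_0)\prod_i\tilde p_i(\tilde m_i\mid\tilde c,a_{\pi(i)}).
\]
For $\chi\in C_c^\infty(\cC)$ we have $\chi q\in\Sch(\cH)$, and \eqref{eq:tensor} gives $R(\chi q)=(\chi\circ\gamma)\tilde q$. Therefore $T(\chi q)=\tilde T((\chi\circ\gamma)\tilde q)$. By \eqref{eq:sem}, this says that for every measurable set $F$,
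\[
E\big(\chi(C)I(O^{(a_1,\dots,a_J)}\in F)\mid A=a_0\big)
=E\big(\chi(\gamma(\tilde C))I(\tilde O^{(a_{\pi(1)},\dots,a_{\pi(J)})}\in F)\mid A=a_0\big).
\]
This proves (iii). Taking $a_1=\dots=a_J=a_0$ gives (i). Taking $a_1=\dots=a_J=a$ and averaging over $a_0$ gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:proxy}]
Let $\chi$ be supported in a component $\cC_0$ of $\cC$. The quantity $E(\chi(C)W^{(a_1,\dots,a_J)}\mid A=a_0)$ does not depend on $a_2,\dots,a_J$. For some such $\chi$ it does depend on $a_1$. Otherwise $\int w(c,m_1)p_1(m_1\mid c,a)\,dm_1$ would equal one function $g(c)$ almost everywhere on $\cC_0$, for every $a$. The bounded function $I(c\in\cC_0)(w-g)$ would then annihilate every $p_a$, and vanish by \eqref{eq:dense}, contrary to the hypothesis.

The same holds in the second model. So Theorem \ref{thm:main}(iii) forces $\pi(1)=1$ on every component, and $Y^{(a,a',\dots,a')}$ has the same law in both models.
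\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We first note that, for any nonempty set $U$ of confounders with complement $C_-$,
\begin{equation}\label{eq:dep}
p(u\mid c_-,a)\text{ depends on }a.
\end{equation}
Otherwise $p(u,c_-\mid a)/p(u',c_-\mid a)$ would be constant in $a$ for $u\ne u'$. This linear relation contradicts \eqref{eq:dense}.

(i) If some confounders affect no mediator, let $U$ consist of them. Declare $U$ to be a new mediator whose parents are all of $C_-$. Otherwise, the failure of Assumption \ref{as:graph} means that some $M_j$ is affected by all confounders, and that the set $U$ of confounders affecting only $M_j$ is nonempty. Declare $(U,M_j)$ to be one mediator whose parents are all of $C_-$. In both cases every remaining confounder affects at least two mediators, so Assumption \ref{as:graph} holds.

Generate the new mediator from its conditional law given $C_-$ and $A=a$, using independent noise. Then $p_a$ and $T$ are unchanged, and so is the law of $(A,O)$. Every factored function of the new model is factored in the old one, so Assumption \ref{as:treat} is inherited. Under the intervention $A=a$, the two models give $H$ the densities
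\[
p(c_-)\,p(u\mid c_-)\,p(m\mid c,a)\qquad\text{and}\qquad p(c_-)\,p(u\mid c_-,a)\,p(m\mid c,a).
\]
By \eqref{eq:dep} these differ for some $a$. Since $T$ is injective on $L_1$, so do the laws of $O^{(a)}$.

(ii) Here block $j$ contains all confounders, and $C_k$ is in no other mediator block. For $t\in\mathbb R$, replace the coordinate $c_k$ by $c_k+tm_j$. Absorbing $f_0$ into $f_j$ shows that this shear preserves the class of factored functions and the product form of $p_a$. It also preserves $\Sch(\cH)$. Reading the sheared densities causally, as in (i), gives a model with the same graph and observed law that satisfies Assumptions \ref{as:reg}, \ref{as:treat} and \ref{as:out}. Denote its densities by $p^t$.

In the original coordinates, the density of $H$ under the intervention $A=a$ is $p_a\cdot p^t(c^t)/p^t(c^t\mid a)$, where $c^t=(c_k+tm_j,c_{-k})$. Suppose that $t\neq t'$ give the same law of $O^{(a)}$ for all $a$. By injectivity of $T$, the smooth function $p^t(c^t\mid a')/p^t(c^t\mid a)$ is then also a function of $c^{t'}$. So it depends on $c_{-k}$ only. This contradicts \eqref{eq:dep} in the sheared model.
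\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:treat}]
Let $F(p)=\sum_r\varphi_r(p)\psi_r(p)$ be a finite sum. Call $F$ \emph{trivial} if it vanishes at all factored functions. As $F$ is homogeneous, normalizing constants can be ignored.

(i) The conditional probabilities at one treatment level range over a product $\Delta$ of open simplices, of some dimension $e$. Every positive factored function is proportional to a density given by a point of $\Delta$. So a nontrivial $F$ vanishes only on a proper algebraic subset of $\Delta$. Up to scale, forms with two products have $4d-1$ parameters. With $L$ levels, the points of $\Delta^L$ at which some nontrivial such form vanishes at every level therefore form a semialgebraic set of dimension at most $4d-1+L(e-1)$. This is less than $Le$ if $L\ge4d$. General quadratic forms have $d(d+1)/2-1$ parameters up to scale, which gives the second claim.

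(ii) $F(p^*\prod_jz_j)$ is a polynomial in the values of the block functions $z_j$. After substituting $z_j=e^{a\beta_j}$, distinct monomials become exponentials with distinct rates, and these are linearly independent on an interval. So if $F(p_a)=0$ for all $a$, the polynomial is zero and $F$ is trivial.

(iii) The model is an exponential family $x_\eta=\exp(\eta\tr t)$, where $t$ lists the monomials of degree one and two within each block. If $F(p_a)=0$ for all $a$, then by continuity $F(x_\eta)=0$ on an open set of $\eta$. Fix $\eta$ in this set, and write $x=x_\eta$ and $L=\sum_r\varphi_r\otimes\psi_r$. Differentiating in $\eta$ shows that $L$ annihilates $x(h)x(h')$ times any polynomial in $t(h)+t(h')$.

Let $P_j$ be a polynomial in the variables $z$ of block $j$. Then $P_j(z)P_j(z')$ is a polynomial in $z+z'$ and $z-z'$ that is even in $z-z'$. Hence it is a polynomial in $z+z'$ and $zz\tr+z'{z'}\tr$. It follows that $F(x\prod_jP_j)=0$.

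We can write $x=\prod_jx_j$, with $x_j$ a nondegenerate Gaussian function of block $j$. To do so, take $x_j=p_j\exp(-\varepsilon\|c_{\pa(j)}\|^2)$ for $j\ge1$ and small $\varepsilon>0$. Polynomial multiples of $x_j$ are dense in the Schwartz space of block $j$, by Hermite expansion. Multiplication is continuous, so $F$ is trivial.

(iv) Put $x_a^b=p_a^*\exp\{\sum_jb_j(a)\}$, and let $f^1,f^2,\dots$ be dense among the factored functions. Let $\mathcal K_{N,i}$ be the set of tuples $(\varphi_r,\psi_r)_{r\le N}$ such that each functional is bounded by $N$ times the $N$th Schwartz norm, and $|F(f^i)|\ge1/N$. This set is weak-$*$ compact, and $F(p)$ is jointly continuous on $\mathcal K_{N,i}\times\Sch(\cH)$. Every nontrivial $F$ arises from some $\mathcal K_{N,i}$. By Baire's theorem, it suffices to show that
\[
\mathcal U=\{b:\text{no }F\text{ from }\mathcal K_{N,i}\text{ vanishes at all }x_a^b\}
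\]
is open and dense. Openness follows from compactness.

For density, fix $b$ and a convex neighborhood $\mathcal V$ of zero in the product of the Schwartz spaces of the blocks. Write $x_0^b=\prod_jx_j$ with smooth positive block functions $x_j$. Suppose that $F(x_0^b\exp\sum_j\beta_j)=0$ for all $\beta\in\mathcal V$. Take $\beta_j=\log(1+sf_j/x_j)$, with $f_j$ smooth and compactly supported. Then the polynomial $s\mapsto F(\prod_j(x_j+sf_j))$ vanishes near zero. Its top coefficient is $F(\prod_jf_j)$, so $F$ is trivial.

By compactness, there are therefore $\beta^1,\dots,\beta^k\in\mathcal V$ such that $\max_l|F(x_0^b\exp\sum_j\beta_j^l)|$ is bounded away from zero on $\mathcal K_{N,i}$. This remains true when $x_0^b$ in the $l$th term is replaced by $x_{a_l}^b$, for distinct $a_l$ close enough to $0$. Add $\sum_l\zeta_l(a)\beta^l$ to $b$, where the $\zeta_l$ are tent functions with disjoint supports and peak value $1$ at $a_l$. The new path is in $\mathcal U$, and its difference from $b$ takes values in $\mathcal V$.
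\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:out}]
(i) If $Tp=0$, then $E(e^{it\epsilon})\sum_hp(h)e^{it\tau(h)}=0$ for all $t$. The first factor is nonzero near $t=0$, and the exponentials are linearly independent there. So $p=0$.

(ii) $T$ is the push-forward by $\Phi$, followed by multiplication of the Fourier transform by $\kappa$. By the growth conditions, both operations and their inverses are continuous on $\Sch(\mathbb R^q)$. Both operations are injective on $L_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Given the training folds, a summand of $\hat\Sigma_r$ has bias $-E(w_r(\hat v-v)(\hat v-v)\tr)=o_p(n^{-1/2})$. It differs by $o_p(1)$ in $L_2$ from the summand with $v$ in place of $\hat v$, because $E(\|u(O)\|^2\mid A)$ is bounded when $\cH$ is finite. Hence
\begin{equation}\label{eq:lin}
\hat\Sigma_r=E_n\big(w_r\{vu\tr+uv\tr-vv\tr\}\big)+o_p(n^{-1/2}).
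\end{equation}

Let $G$ be the closed group of invertible matrices $g$ with $\mathbf 1\tr g=\mathbf 1\tr$ and $g\tr\cQ g=\cQ$. The criterion is invariant under $B\mapsto gB$. Lemma \ref{lem:rigid} applies to each $g\in G$, and by \eqref{eq:local}, conjugation by $g$ permutes the projections $E_c$. So $\Psi$ is invariant as well.

The population criterion vanishes at $B$ exactly when every form in $(B\Lambda)\tr\cQ(B\Lambda)$ vanishes at all $p_a$. By the strong form of Assumption \ref{as:treat}, this means that $B\Lambda\in G$. The criterion converges uniformly on $\mathcal B$, so $\hat B$ approaches the compact set $GB_0\cap\mathcal B$ in probability.

The Lie algebra $\mathfrak g$ of $G$ consists of the matrices $N$ with $\mathbf 1\tr N=0$ and $N\tr Q+QN\in\cQ$ for all $Q\in\cQ$. Let $\mathfrak n$ be a complement of $\mathfrak g$ in $\{N:\mathbf 1\tr N=0\}$, and put $B(x)=e^xB_0$ for $x\in\mathfrak n$. By the inverse function theorem, with probability tending to one, $\hat B=\hat gB(\hat x)$ with $\hat g\in G$ and $\hat x=o_p(1)$. By invariance, $\hat x$ minimizes $\|\rho(x,\hat\Sigma)\|^2$ over a fixed neighborhood of zero, where $\rho(x,\Sigma)=(\Pi_{B(x)}\Sigma_r)_r$.

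The derivative $\dot\rho$ of $\rho$ in $x$ at $(0,\Sigma)$ is injective. Indeed, if $\dot\rho N=0$, then $\langle B(tN)\tr QB(tN),\Sigma_r\rangle=O(t^2)$ for all $Q\in\cQ$ and all $r$. Differentiating at $t=0$ shows that the form $N\tr Q+QN$ vanishes at every $p_a$, so it lies in $\cQ$. Thus $N\in\mathfrak g\cap\mathfrak n=\{0\}$.

Since $\rho(0,\Sigma)=0$, the implicit function theorem applied to the first-order condition gives
\[
\hat x=-(\dot\rho\tr\dot\rho)^{-1}\dot\rho\tr\rho(0,\hat\Sigma-\Sigma)+o_p(n^{-1/2}).
\]
By \eqref{eq:lin}, $\hat x$ is asymptotically linear. Finally, $\hat\theta^a=\Psi(B(\hat x),E_n(u(O)),\hat v_a)$. The function $\Psi$ is smooth near $(B_0,\bar v,v(a))$, where its denominators equal $p(c\mid a)>0$. A first-order expansion completes the proof.
\end{proof}

\end{document}
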